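# A Short Convergence Proof for Hierarchical Generalized Nash Equilibrium Seeking with Nonlinear Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Tatarenko, Latafat, and Bemporad on the convergence rate of their distributed primal algorithm for variational generalized Nash equilibria (v-GNE). The proof collects the first-order effect of the pseudo-gradient in one Lipschitz function, whose sign has to be checked only where all agents agree on a feasible action. The assumptions and the stepsize range are unchanged. The squared distance to the v-GNE is $O(1/t)$ once the regularization constant exceeds an explicit threshold, which cannot be lowered. The same argument yields both of their centralized theorems under a local error bound alone.

**Index Terms.** Generalized Nash equilibrium, hierarchical variational inequality, distributed algorithms, error bounds

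## I. Introduction

In a generalized Nash game, the players minimize individual costs subject to constraints on their joint action. When the pseudo-gradient is strongly monotone, a variational inequality (VI) over the feasible set singles out one equilibrium, the v-GNE [2]. Projecting onto that set is expensive for nonlinear constraints, and it is not a local operation. Distributed methods therefore usually exchange dual variables [3], [4].

Tatarenko, Latafat, and Bemporad [1] proposed a primal alternative. Each agent averages its neighbors' estimates, takes a constant step along a penalty gradient, and adds a vanishing step along its own cost gradient. Their main result [1, Thm. 3] gives last-iterate rates up to $O(1/t)$ for the squared distance to the v-GNE. We know of no proof other than theirs; the related works [5], [6] treat different, centralized algorithms for merely monotone problems.

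The proof in [1] measures infeasibility by the norm of the penalty gradient. Four lemmas [1, Lemmas 3, 5, 6, 10] convert this residual into distances. The pseudo-gradient term is then split into parts that are estimated separately. Finally, a decrease in the agents' own actions is converted into a decrease in all their estimates.

Our proof does without these steps. Its contributions are the following.

- We read the constraint violation directly off the penalty step, and the disagreement off the variance identity for the averaging step. No gradient-dominance bound or spectral estimate is needed.
- We replace the splitting and the final conversion by one observation: a Lipschitz function that is nonnegative on a set is at least a negative constant times the distance to that set. The game then has to be examined only at feasible consensus points, where the computation takes one line.
- We obtain [1, Thm. 3] with the best possible threshold for the rate $O(1/t)$, and a common strengthening of [1, Thms. 1 and 2].

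Several ideas are taken from earlier work. From [1] we keep the squared distance as Lyapunov function, cocoercivity, and the closing scalar recursion. Absorbing an error proportional to the infeasibility into the progress of a feasibility step is done there, and before that in constraint projection methods [7], [8]. Proposition 1 concerns an iteration of hybrid steepest descent type [9], and its condition (b) is a form of linear regularity for quasi-nonexpansive maps [10]. The observation on Lipschitz functions is the one behind exact penalization [11, Prop. 2.4.3]. The modulus $\mu/N$ on the consensus subspace is familiar from [3], [4].

Section II states the problem, and Section III proves the two estimates on which everything rests. Sections IV and V apply them, independently of each other, to the centralized and the distributed scheme. The Appendix proves the two classical facts used in those estimates. No result of [1] is assumed.

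### A. Notation

Brackets $[u^1,\dots,u^N]$ stack vectors, and $\mathbf 1_N\otimes s=[s,\dots,s]$. Norms are Euclidean, $\Pi_X$ is the projection onto a closed convex set $X$, and $[\cdot]_+$ is the componentwise positive part. Throughout,
$$
\eta>0,\qquad \varepsilon_t=\frac{E}{(t+1)^e},\qquad E>0,\qquad e\in(0,1].
$$

## II. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $a^i\in A^i\subseteq\mathbb R^{d_i}$ and has cost $J^i(a)$, where $a=[a^1,\dots,a^N]\in\mathbb R^D$. The shared constraints are given by $g=[g_1,\dots,g_m]$. The local action set, the feasible set, and the constraint violation are
$$
A=A^1\times\dots\times A^N,\qquad S_L=\{a\in A: g(a)\le 0\},\qquad v(a)=\|[g(a)]_+\|.
$$
The pseudo-gradient $M=[M^1,\dots,M^N]$ has blocks $M^i=\nabla_{a^i}J^i$. All assumptions in this paper come from [1].

**Assumption 1.** Each $J^i$ is $C^1$ on $\mathbb R^D$ and convex in $a^i$. Each $g_j$ is convex and $C^1$ on $\mathbb R^D$. The set $A$ is closed and convex, and $S_L\neq\emptyset$.

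In particular, $v$ is Lipschitz on bounded sets.

**Assumption 2.** On $A$, the map $M$ is $L_M$-Lipschitz and satisfies $\langle M(a)-M(a'),a-a'\rangle\ge\mu\|a-a'\|^2$ with $\mu>0$.

**Assumption 3.** For each bounded $B\subseteq\mathbb R^D$ there is $\kappa_B>0$ with $\operatorname{dist}(a,S_L)\le\kappa_B\,v(a)$ for all $a\in A\cap B$.

A VI with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution [2, Thm. 2.3.3]. The v-GNE is thus the unique $a^\star\in S_L$ with $\langle M(a^\star),s-a^\star\rangle\ge0$ for all $s\in S_L$. Adding the inequality of Assumption 2 gives
$$
\langle M(s),s-a^\star\rangle\ge\mu\|s-a^\star\|^2\qquad\forall s\in S_L. \tag{1}
$$

## III. Hierarchical Reformulation and Basic Estimates

Fix a penalty profile that is admissible in the sense of [1]. This is a convex, nondecreasing $C^1$ function $\psi$ on $[0,\infty)$ such that $\psi(0)=\psi'(0)=0$ and, for some $c_\psi,S_0>0$,
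$$
\psi(\tau)\ge c_\psi\,\tau\min(\tau,S_0)\qquad\forall\tau\ge0.
$$
Put
$$
\Psi(a)=\sum_{j=1}^m\psi([g_j(a)]_+),\qquad P=\nabla\Psi .
$$
Since $\tau\mapsto\psi([\tau]_+)$ is convex, nondecreasing, and $C^1$ on $\mathbb R$, the function $\Psi$ is convex and $C^1$. It is nonnegative and vanishes exactly where $g\le0$. Hence $P=0$ on $S_L=\operatorname{argmin}_A\Psi$, and $a^\star$ solves a hierarchical VI with lower level $P$ and upper level $M$.

The first estimate says that a lower-level step gains a multiple of the squared violation.

**Lemma 1.** Let Assumptions 1 and 2 hold. Let $P$ be $L$-Lipschitz on a convex set $V\ni a^\star$ with nonempty interior, and let $0<\gamma<2/L$. For each bounded $B\subseteq V$ there is $\beta>0$ such that
$$
\|z-\gamma P(z)-a^\star\|^2\le\|z-a^\star\|^2-\beta\,v(z)^2\qquad\forall z\in B. \tag{2}
$$

*Proof.* Both $P$ and $\Psi$ vanish at $a^\star$. So cocoercivity (Lemma 2 in the Appendix) and convexity give, for $z\in V$,
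$$
\|P(z)\|^2\le L\langle P(z),z-a^\star\rangle,\qquad \Psi(z)\le\langle P(z),z-a^\star\rangle. \tag{3}
$$
Expanding the square shows that the left side of (2) is at most $\|z-a^\star\|^2-\gamma(2-\gamma L)\Psi(z)$. Let $R\ge S_0$ bound $v$ on $B$. Then $\psi(\tau)\ge(c_\psi S_0/R)\tau^2$ on $[0,R]$, so $\Psi\ge(c_\psi S_0/R)v^2$ on $B$. ∎

The second estimate adds a vanishing upper-level step $F$ to a lower-level step $T$. Outside the set $Z$, it asks nothing of $F$ except Lipschitz continuity.

**Proposition 1.** Let $X\subseteq\mathbb R^n$ be bounded, let $x^\star\in Z\subseteq X$, and let $T,F:X\to\mathbb R^n$ be Lipschitz. Suppose that, for some $\nu,\rho>0$,

- **(a)** $T(x)=x$ and $\langle F(x),x-x^\star\rangle\ge\nu\|x-x^\star\|^2$ for all $x\in Z$;
- **(b)** $\|T(x)-x^\star\|^2\le\|x-x^\star\|^2-\rho\operatorname{dist}(x,Z)^2$ for all $x\in X$.

Let a sequence in $X$ satisfy
$$
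\|x(t+1)-x^\star\|\le\|T(x(t))-\eta\varepsilon_tF(x(t))-x^\star\|. \tag{4}
$$
Then $x(t)\to x^\star$. If $e<1$ or $2\eta\nu E>1$, then $\|x(t)-x^\star\|^2=O(1/t^e)$.

*Proof.* The function
$$
h(x)=\langle F(x),T(x)-x^\star\rangle-\nu\|x-x^\star\|^2
$$
is a sum of products of bounded Lipschitz functions on $X$, so it has a Lipschitz constant $\ell$. By (a), $h\ge0$ on $Z$. Therefore
$$
h(x)\ge-\ell\Delta\quad\text{for all }x\in X,\qquad\text{where }\Delta=\operatorname{dist}(x,Z).
$$
Let $b$ bound $\|F\|$ on $X$. For $\alpha\ge0$, condition (b) gives
$$
\begin{aligned}
\|T(x)-\alpha F(x)-x^\star\|^2
&=\|T(x)-x^\star\|^2-2\alpha\nu\|x-x^\star\|^2-2\alpha h(x)+\alpha^2\|F(x)\|^2\\
&\le(1-2\alpha\nu)\|x-x^\star\|^2-\rho\Delta^2+2\alpha\ell\Delta+\alpha^2b^2\\
&\le(1-2\alpha\nu)\|x-x^\star\|^2+(\ell^2/\rho+b^2)\,\alpha^2 .
\end{aligned}
$$
Take $x=x(t)$ and $\alpha=\eta\varepsilon_t$. By (4), the numbers $u_k=\|x(k-1)-x^\star\|^2$ satisfy the recursion of Lemma 3 in the Appendix with $\lambda=2\eta\nu E$. That lemma gives both claims. ∎

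## IV. Centralized Scheme

With full information, the scheme of [1] starts from $a(0)\in A$ and iterates
$$
a(t+1)=\Pi_A\big[a(t)-\gamma P(a(t))-\eta\varepsilon_tM(a(t))\big]. \tag{5}
$$

**Assumption 4.** $P$ is $L_P$-Lipschitz on an open convex set $U\supseteq A$, with $L_P>0$.

Here $A$ may be unbounded, so we must bound the iterates before applying Proposition 1.

**Theorem 1.** Let Assumptions 1–4 hold and let $0<\gamma<2/L_P$. Then the iterates (5) converge to $a^\star$. If $e<1$ or $E>1/(2\eta\mu)$, then $\|a(t)-a^\star\|^2=O(1/t^e)$.

*Proof.* Write $a=a(t)$, $u=\|a-a^\star\|^2$, $\alpha=\eta\varepsilon_t$, $b=\|M(a^\star)\|$, and $q=\gamma L_P/2\in(0,1)$. By convexity of the squared norm and (3),
$$
\|\gamma P(a)+\alpha M(a)\|^2\le\frac{\gamma^2\|P(a)\|^2}{q}+\frac{\alpha^2\|M(a)\|^2}{1-q}\le2\gamma\langle P(a),a-a^\star\rangle+\frac{\alpha^2\|M(a)\|^2}{1-q}.
$$
Since $\Pi_A$ is nonexpansive and fixes $a^\star$, it follows that
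$$
\|a(t+1)-a^\star\|^2\le u-2\alpha\langle M(a),a-a^\star\rangle+\frac{\alpha^2\|M(a)\|^2}{1-q}.
$$
Assumption 2 gives $2\langle M(a),a-a^\star\rangle\ge2\mu u-2b\sqrt u\ge\mu u-b^2/\mu$ and $\|M(a)\|^2\le2L_M^2u+2b^2$. As $\varepsilon_t\to0$, for all large $t$ we get
$$
\|a(t+1)-a^\star\|^2\le\Big(1-\frac{\mu\alpha}2\Big)u+\frac{\mu\alpha}{2}\cdot\frac{4b^2}{\mu^2}\le\max\Big\{u,\frac{4b^2}{\mu^2}\Big\}.
$$
So the iterates lie in a closed ball $B$ centered at $a^\star$.

Apply Proposition 1 with $X=A\cap B$, $Z=S_L\cap B$, $x^\star=a^\star$, $T=I-\gamma P$, and $F=M$. Condition (a) holds with $\nu=\mu$, by (1) and because $P=0$ on $S_L$. Since $\Pi_{S_L}$ maps $B$ into itself, the distances to $Z$ and to $S_L$ agree on $X$. Lemma 1 and Assumption 3 therefore give (b) with $\rho=\beta/\kappa_B^2$. ∎

**Remark 1.** Theorem 1 contains [1, Thm. 1], where the exponent is $\min\{e,2-2e\}$. It also contains [1, Thm. 2], which assumes a global error bound and requires $E>1/(\eta\mu)$ for the rate $O(1/t)$.

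## V. Distributed Scheme

Agent $i$ now keeps an estimate $x_i=[x_i^1,\dots,x_i^N]$ of the joint action, whose block $x_i^i$ is its own action. We write $x=[x_1,\dots,x_N]$.

**Assumption 5.** The communication graph is undirected and connected. The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are adjacent.

**Assumption 6.** Each $A^i$ lies in a compact box $Q^i$. On $Q=Q^1\times\dots\times Q^N$, the maps $M$ and $P$ are Lipschitz, the latter with constant $L_P^Q>0$.

As in [1], the boxes have nonempty interior. This is no restriction, since a coordinate of zero width never moves and can be deleted.

Let $\Omega=\{x: x_i\in Q\text{ and }x_i^i\in A^i\text{ for all }i\}$. Define $T=[T_1,\dots,T_N]$ and $F=[F_1,\dots,F_N]$ on $\Omega$ by
$$
z_i=\sum_{j}w_{ij}x_j,\qquad T_i(x)=z_i-\gamma P(z_i),\qquad F_i(x)=[0,\dots,M^i(x_i),\dots,0],
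$$
where $M^i(x_i)$ occupies block $i$. The distributed algorithm of [1] starts from $x(0)\in\Omega$ and iterates
$$
x(t+1)=\Pi_\Omega\big[T(x(t))-\eta\varepsilon_tF(x(t))\big]. \tag{6}
$$

### A. Convergence Analysis

The following is the main theorem of [1], with an improved constant $c$.

**Theorem 2.** Let Assumptions 1, 2, 3, 5, and 6 hold. Put $x^\star=\mathbf 1_N\otimes a^\star$ and $c=2\eta\mu/N$. For all $\gamma\in(0,2/L_P^Q)$, $\eta,E>0$, and $e\in(0,1]$, the iterates (6) converge to $x^\star$, and
$$
\|x(t)-x^\star\|^2=\begin{cases}O(1/t^e)&\text{if }e\in(0,1),\\ O(1/t)&\text{if }e=1\text{ and }E>1/c.\end{cases}
$$

*Proof.* We apply Proposition 1 with $X=\Omega$, $Z=\{\mathbf 1_N\otimes s:s\in S_L\}$, and $\nu=\mu/N$. Each $z_i$ lies in the convex set $Q$, so $T$ and $F$ are Lipschitz on $\Omega$. Inequality (4) holds because $\Pi_\Omega$ is nonexpansive and fixes $x^\star$.

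**Condition (a).** If $x=\mathbf 1_N\otimes s$ with $s\in S_L$, then $z_i=s$ and $P(s)=0$, so $T(x)=x$. By (1),
$$
\langle F(x),x-x^\star\rangle=\langle M(s),s-a^\star\rangle\ge\mu\|s-a^\star\|^2=\frac\mu N\|x-x^\star\|^2 .
$$

**Condition (b).** Let $x\in\Omega$. The variance identity for the weighted mean $z_i$ reads
$$
\|z_i-a^\star\|^2=\sum_jw_{ij}\|x_j-a^\star\|^2-\sum_jw_{ij}\|x_j-z_i\|^2 .
$$
Insert this into Lemma 1, with $B=V=Q$, and sum over $i$. The columns of $W$ sum to one, so
$$
\|T(x)-x^\star\|^2\le\|x-x^\star\|^2-\delta^2,\qquad \delta=\Big(\sum_{i,j}w_{ij}\|x_j-z_i\|^2+\beta\sum_iv(z_i)^2\Big)^{1/2}.
$$
It remains to show that $\operatorname{dist}(x,Z)\lesssim\delta$, where $\lesssim$ hides a constant factor independent of $x$.

We have $\|x_j-z_i\|\lesssim\delta$ whenever $j=i$ or $j$ is adjacent to $i$. Following a path from agent $1$ therefore gives $\|x_j-z_1\|\lesssim\delta$ for every $j$. The joint action $a=[x_1^1,\dots,x_N^N]\in A$ takes one block from each $x_j$, so also $\|a-z_1\|\lesssim\delta$. Let $s=\Pi_{S_L}(a)$. By Assumption 3 and the Lipschitz continuity of $v$ on $Q$,
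$$
\|a-s\|\lesssim v(a)\lesssim v(z_1)+\|a-z_1\|\lesssim\delta .
$$
Hence $\|x_j-s\|\le\|x_j-z_1\|+\|z_1-a\|+\|a-s\|\lesssim\delta$ for every $j$. Since $\mathbf 1_N\otimes s\in Z$, this proves (b). ∎

**Remark 2.** The constant in the proof of [1, Thm. 3] is
$$
\tilde c=\min\Big\{\frac{c_L}{4(N+1)E},\ \frac{\eta\mu}{N}\Big\},\qquad\text{where }0<c_L\le1 .
$$
Since $\tilde c\le c/2$, Theorem 2 implies that theorem. As printed, $\tilde cE<1$ for every $E$, so the condition $E>1/\tilde c$ cannot be met. Restricting the argument of [1] to large $t$ removes the first entry of the minimum and leaves the condition $E>N/(\eta\mu)$. Theorem 2 covers this corrected version as well, with half the threshold.

**Remark 3.** The threshold $1/c$ cannot be lowered. Take $N\ge2$, $A^i=Q^i=[0,1]$, $J^i(a)=\frac\mu2(a^i)^2$, $g\equiv-1$, $w_{ij}=1/N$, and $e=1$. Then $P=0$ and $x^\star=0$. Start with all entries of $x(0)$ equal to $1$, and put $y_t=\frac1N\sum_jx_j^1(t)$. The iteration gives
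$$
x_j^1(t+1)=y_t\quad(j\ne1),\qquad x_1^1(t+1)=[y_t-\eta\mu\varepsilon_tx_1^1(t)]_+\in[0,y_t].
$$
Hence $0<y_t/2\le y_{t+1}\le y_t$, and $y_{t+1}\ge y_t-\frac c2\varepsilon_ty_{t-1}$ for $t\ge1$. These inequalities show first that $y_{t+1}/y_t\to1$, and then that $y_{t+1}/y_t\ge1-(cE/2+o(1))/t$. So $\|x(t)\|^2\ge y_t^2\ge t^{-cE-o(1)}$, which is not $O(1/t)$ when $E<1/c$.

## VI. Conclusion

We derived the centralized and distributed convergence theorems of [1] from one estimate for a Lipschitz function. The pseudo-gradient had to be examined only at feasible consensus points, while the network and the error bound served only to control the distance to those points. This separation shortens the proof and shows that the threshold for the rate $O(1/t)$ is independent of the graph and of the penalty.

## Appendix

### A. Cocoercivity

This is the Baillon–Haddad theorem on a convex set [12]. We reduce it by smoothing to the known argument for $C^2$ functions; see [13].

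**Lemma 2.** Let $\phi:\mathbb R^D\to\mathbb R$ be convex and $C^1$, and let $\nabla\phi$ be $L$-Lipschitz, $L>0$, on a convex set $V$ with nonempty interior. Then
$$
\|\nabla\phi(y)-\nabla\phi(z)\|^2\le L\langle\nabla\phi(y)-\nabla\phi(z),y-z\rangle\qquad\forall y,z\in V .
$$

*Proof.* By continuity, we may take $y,z$ in the interior of $V$. Convolve $\phi$ with a smooth probability density supported in a small ball around $0$. The result $\tilde\phi$ is smooth and convex, and its gradient is $L$-Lipschitz near the segment from $y$ to $z$. On that segment, the eigenvalues of $\nabla^2\tilde\phi$ thus lie in $[0,L]$, so $I-\frac2L\nabla^2\tilde\phi$ has operator norm at most $1$. Integrating along the segment gives
$$
\big\|y-z-\tfrac2L\big(\nabla\tilde\phi(y)-\nabla\tilde\phi(z)\big)\big\|\le\|y-z\|.
$$
Squaring gives the claim for $\tilde\phi$, and $\nabla\tilde\phi\to\nabla\phi$ as the ball shrinks. ∎

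### B. A Scalar Recursion

This is a special case of Chung's lemma [14].

**Lemma 3.** Let $\lambda>0$, $H\ge0$, and $e\in(0,1]$. Let $u_k\ge0$ satisfy $u_{k+1}\le(1-\lambda k^{-e})u_k+Hk^{-2e}$ for $k\ge1$. Then $u_k\to0$. If $e<1$ or $\lambda>1$, then $u_k=O(k^{-e})$.

*Proof.* Put $r=e$ if $e<1$ or $\lambda>1$, and $r=\lambda/2$ otherwise. Then $0<r\le e$, and there are $\theta>0$ and $k_0$ such that $\lambda k^{-e}\le1$ and $(\lambda-\theta)k^{-e}\ge r/k$ for $k\ge k_0$. Choose $K\ge H/\theta$ with $u_{k_0}\le Kk_0^{-r}$. If $k\ge k_0$ and $u_k\le Kk^{-r}$, then
$$
u_{k+1}\le Kk^{-r}\big(1-(\lambda-\theta)k^{-e}\big)\le Kk^{-r}(1-r/k)\le K(k+1)^{-r},
$$
where the last step uses the convexity of $k\mapsto k^{-r}$. By induction, $u_k=O(k^{-r})$. ∎

## References

[1] T. Tatarenko, P. Latafat, and A. Bemporad. A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints. arXiv:2611.10172, 2026.

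[2] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[3] L. Pavel. Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach. *IEEE Trans. Automat. Control*, 65, 2020.

[4] M. Bianchi, G. Belgioioso, and S. Grammatico. Fast generalized Nash equilibrium seeking under partial-decision information. *Automatica*, 136, 2022.

[5] T. Tatarenko and L. W. Hacker. Tikhonov regularization for monotone v-GNE problems with non-linear constraints. arXiv:2611.36188, 2026.

[6] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

[7] M. Wang and D. P. Bertsekas. Incremental constraint projection methods for variational inequalities. *Math. Program.*, 150:321–363, 2015.

[8] A. Chakraborty and A. Nedić. Randomized feasibility-update algorithms for variational inequality problems. arXiv:2402.05462, 2024.

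[9] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001.

[10] A. Cegielski, S. Reich, and R. Zalas. Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534, 2017.

[11] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[12] P. Pérez-Aros and E. Vilches. An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. *Appl. Math. Optim.*, 83, 2021.

[13] H. H. Bauschke and P. L. Combettes. The Baillon–Haddad theorem revisited. *J. Convex Anal.*, 17:781–787, 2010.

[14] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 25:463–483, 1954.
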